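\documentclass[10pt,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cb}{\overline{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Tight Bounds on the Gain from Joint Optimization Across Layers in the Cut-Set Bound of Gaussian Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cut-set bound of a Gaussian relay network involves a maximization over the correlations between all transmitted signals. For the symmetric network with two layers of relays, Thakor and Abbas found that the correlation between layers can be left out, and asked in which networks it matters. In this paper we consider real, full-duplex, single-antenna networks with arbitrary gains, and determine the worst-case factor in power that compensates for leaving correlations out. If the largest number of layers heard by a node is $k$, a factor $k$ compensates for all correlation between layers. This factor is best possible for every acyclic graph whose nodes all lie on source--destination paths. If each node hears only $w+1$ consecutive layers, and layers at distance at most $\ell$ may be correlated, the exact factor over this class of networks is $(a+1)^{1-\theta}(a+2)^{\theta}$, where $a$ and $\theta$ are the integer and fractional parts of $w/(\ell+1)$. If the pairs of layers that may be correlated form an arbitrary graph, the exact factor over all networks is the Lov\'asz number of that graph. In each case, any smaller factor makes the restricted expression fall below the capacity of some network.
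\end{abstract}

\section{Introduction}
The cut-set bound is the standard upper bound on the capacity of a relay network. Already for one Gaussian relay, evaluating it requires choosing a correlation coefficient between the source and the relay \cite{CovElG79}. In the parallel relay network of Schein and Gallager \cite{SchGal00}, the relevant correlation is between the relays. Niesen and Diggavi \cite{NieDig13} optimized this correlation for $N$ symmetric relays and obtained a capacity approximation that is uniform in $N$.

For larger networks it is common to replace the optimal inputs by independent ones, at an additive cost that is at most linear in the number of nodes \cite{AveDigTse11,LimKim11}. Kolte, \"Ozg\"ur and El Gamal \cite{KolOzg15} refine this cost to $\frac r2\log(1+M/r)$ in the real case, where $M$ is the number of transmitters and $r$ is the rank of a minimum cut. Philosof and Zamir \cite{PhiZam07} study the loss from uncorrelated inputs for a single multiple-antenna channel. Ong and Motani \cite{OngMot07} show that independent inputs are optimal for the cut around the source. Independence also simplifies computation: the cut value is submodular for independent inputs, and need not be so for correlated ones \cite{ParEtk14}.

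Thakor and Abbas \cite{ThaAbb16} considered an intermediate restriction, in which inputs may be correlated within a layer but not between layers. For the symmetric 2-layer $N$-relay network, they found that joint optimization across the layers does not improve their bounds. They asked whether this remains true for $L$ layers, and proposed to characterize the networks, possibly with links that skip layers, in which joint optimization makes a difference.

In this paper we determine how far their observation extends. Since the cut-set bound is a supremum over inputs, forcing some correlations to vanish can only lower it, and the result may fail to bound the capacity. We find the smallest factor in power that restores a valid bound in three settings.
\begin{enumerate}
\item \emph{No correlation between layers.} A factor $k$ suffices, where $k$ is the largest number of layers heard by one node. For each acyclic graph whose nodes all lie on source--destination paths, no smaller factor works for all gains. On such a graph, joint optimization is therefore unnecessary for all gains if and only if $k=1$ (Theorem~\ref{thm:k}).
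\item \emph{Correlation of bounded range.} We find the exact worst-case factor when each node hears only $w+1$ consecutive layers and correlation is allowed up to distance $\ell$, for all $w$ and $\ell$ (Theorem~\ref{thm:range}). If links run forward and skip at most one layer, it is $2^{1/(\ell+1)}$. If an arbitrary connected network is layered by hop distance from the source, it is $3$ for $\ell=0$ and $4^{1/(\ell+1)}$ for $\ell\geq1$ (Corollary~\ref{cor:hop}).
\item \emph{An arbitrary pattern.} If the pairs of layers that may be correlated are the edges of a graph $F$, the exact worst-case factor over all networks is the Lov\'asz number $\vartheta(F)$ (Theorem~\ref{thm:theta}).
\end{enumerate}
The factors in the first two settings do not depend on the number of layers or on their sizes. The second setting shows an effect that beamforming to one receiver does not explain. When $\ell\geq w\geq1$, the signals heard by any one node may be fully correlated, and yet there is a loss for every finite $\ell$.

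The main tool for the upper bounds is a determinant inequality for matrices with sparse rows (Lemma~\ref{lem:det}). We combine it with shifted partitions, a device from approximation algorithms \cite{HocMaa85}. The matching examples approximate a subspace spanned by long and short vectors by one spanned by vectors of equal length. This idea is adapted from the theory of minimal polynomial bases \cite{For75}, where nearly equal degrees are the generic case \cite{VanDop18}.

Section II gives the model and recalls the result of \cite{ThaAbb16}. Section III derives the three factors, and Section IV lists the questions that remain. Three lemmas are proved in the appendices.

\section{Network Model}
A network is a finite directed graph with node set $V$, a source $s$ and a destination $d$. Cycles are allowed unless stated otherwise. We say that $v$ \emph{hears} $u$ if there is a link from $u$ to $v$. Each link has a real gain $h_{vu}$, which may be zero, and
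\begin{align*}
Y_v[i]=\sum_{u:\ v\text{ hears }u}h_{vu}X_u[i]+Z_v[i]
\end{align*}
at time $i$. The noises are independent standard Gaussians. The destination does not transmit, so no link leaves it and $X_d=0$. Relays are full-duplex and strictly causal, and each node has average power at most $P$. The capacity is denoted $C(P)$. Logarithms are to base 2.

Each node $u$ is assigned a \emph{layer} $\lambda(u)$. The source is in layer $0$, and the nodes other than $d$ lie in layers $0,\ldots,L$. Links may join any two layers. The network has \emph{span} $w$ if, for every $v$, the nodes heard by $v$ lie within $w+1$ consecutive layers. The networks of \cite{NieDig13,ThaAbb16} have span $0$.

A cut is a set $S\subseteq V$ with $s\in S$ and $d\in S^c=V\setminus S$. Let $\bH_{T,S}$ be the matrix of gains from $S$ to $T$. Let $\bQ\succeq0$ be an input covariance matrix, with zero row and column at $d$. Its generalized Schur complement is
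\begin{align*}
\bQ_{S\cdot S^c}=\bQ_{S,S}-\bQ_{S,S^c}\bQ_{S^c,S^c}^{-}\bQ_{S^c,S},
\end{align*}
where ${}^-$ denotes the Moore--Penrose inverse. The value of the cut is
\begin{align*}
f_S(\bQ)=\frac12\log\det\bigl(\bI+\bH_{S^c,S}\bQ_{S\cdot S^c}\bH_{S^c,S}^T\bigr).
\end{align*}
The cut-set bound \cite[Chs.~18 and 19]{ElGKim11} states that
\begin{align}
C(P)\leq\Cb(P)\triangleq\sup_{\bQ\succeq0,\ Q_{uu}\leq P}\ \min_S f_S(\bQ).\label{eq:cutset}
\end{align}

A \emph{pattern} is an undirected graph $F$ on $\{0,\ldots,L\}$. A covariance matrix \emph{obeys} $F$ if $Q_{uu'}=0$ whenever the layers of $u$ and $u'$ are distinct and nonadjacent in $F$. Correlation within a layer is always allowed. Let $\Cb_F(P)$ be the supremum in \eqref{eq:cutset} over the matrices that obey $F$. When $F$ joins the layers at distance at most $\ell$, we write the subscript $\ell$ in place of $F$. Thus $\Cb_0$ allows no correlation between layers.

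We use the standard identity
\begin{align}
\mathbf{x}^T\bQ_{S\cdot S^c}\mathbf{x}=\min_{\mathbf{y}}\begin{pmatrix}\mathbf{x}\\ \mathbf{y}\end{pmatrix}^T\bQ\begin{pmatrix}\mathbf{x}\\ \mathbf{y}\end{pmatrix}.\label{eq:var}
\end{align}
It shows that $\bQ_{S\cdot S^c}\preceq\bQ_{S,S}$ and that $f_S$ is nondecreasing in the semidefinite order. Since $\log(1+tx)\leq t\log(1+x)$ for $t\geq1$ and $x\geq0$, we also have
\begin{align}
\Cb_F(tP)\leq t\,\Cb_F(P),\qquad t\geq1.\label{eq:scale}
\end{align}
So a bound within a factor $t$ in power implies a bound within a factor $t$ in rate.

Our starting point is the following result.

\begin{theorem}[Lemma 3, \cite{ThaAbb16}]\label{thm:TA}
For the symmetric network with two layers of $N$ relays, the two relaxations of \eqref{eq:cutset} derived in \cite{ThaAbb16} gain nothing from optimizing the coefficient $\rho_{12}$ between the layers, compared with fixing $\rho_{12}=0$.
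\end{theorem}

\section{Tight bounds on the gain from joint optimization}

We first develop one tool for upper bounds and one for examples, and then apply them to the three settings.

\subsubsection*{Removing the correlation between clusters}
Let $\pi$ be a partition of the index set of a matrix $\bK\succeq0$. Let $\bK^\pi$ be obtained by setting to zero every entry whose two indices lie in different classes. Then $\bK^\pi\succeq0$, and it has the same diagonal as $\bK$. The following inequality is proved in Appendix~\ref{ap:det}.

\begin{lemma}\label{lem:det}
Let $\bH$ be a real $n\times p$ matrix and $\pi$ a partition of its columns. Suppose that row $v$ has nonzero entries in at most $k_v$ classes, where $k_v\geq1$. Then, for every $\bK\succeq0$,
\begin{align*}
\det(\bH\bK\bH^T)\leq\Bigl(\prod_{v=1}^n k_v\Bigr)\det(\bH\bK^\pi\bH^T).
\end{align*}
\end{lemma}

Now let $\pi$ be a random partition of $V$. Let $k_v^\pi$ be the number of classes containing a node heard by $v$, and put $k_v^\pi=1$ if $v$ hears no node. Suppose that
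\begin{align}
\E\log k_v^\pi\leq\log t\qquad\text{for all }v\in V.\label{eq:geo}
\end{align}
Fix $\bQ$ and a cut $S$. Put $\bK=\bQ_{S\cdot S^c}$, $\bK'=\E\,\bK^\pi$ and $\bQ'=\E\,\bQ^\pi$. Consider a nonempty $T\subseteq S^c$ with $\det(\bH_{T,S}\bK\bH_{T,S}^T)>0$. By Lemma~\ref{lem:det}, each matrix $\bH_{T,S}\bK^\pi\bH_{T,S}^T$ is positive definite, and
\begin{align*}
\log\det(\bH_{T,S}\bK\bH_{T,S}^T)
&\leq\sum_{v\in T}\E\log k_v^\pi+\E\log\det(\bH_{T,S}\bK^\pi\bH_{T,S}^T)\\
&\leq\log\det(t\,\bH_{T,S}\bK'\bH_{T,S}^T).
\end{align*}
The second step uses \eqref{eq:geo} and the concavity of $\log\det$. The resulting inequality between determinants is trivially true when the left one is zero. Since $\det(\bI+\mathbf{A})$ is the sum of all principal minors of $\mathbf{A}$, summing over $T$ gives
\begin{align}
\det(\bI+\bH_{S^c,S}\bK\bH_{S^c,S}^T)\leq\det(\bI+t\,\bH_{S^c,S}\bK'\bH_{S^c,S}^T).\label{eq:minors}
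\end{align}

It remains to account for the conditioning on the inputs in $S^c$. Let $\mathbf{z}=(\mathbf{x},\mathbf{y})$ as in \eqref{eq:var}, and let a subscript $A$ mean that the coordinates outside $A$ are set to zero. Applying \eqref{eq:var} to each class gives
\begin{align*}
\mathbf{z}^T\bQ'\mathbf{z}=\E\sum_{A\in\pi}\mathbf{z}_A^T\bQ\,\mathbf{z}_A\geq\E\sum_{A\in\pi}\mathbf{x}_A^T\bK\,\mathbf{x}_A=\mathbf{x}^T\bK'\mathbf{x}.
\end{align*}
Minimizing over $\mathbf{y}$ yields $\bK'\preceq\bQ'_{S\cdot S^c}$. Together with \eqref{eq:minors}, this proves the next lemma. Note that $\bQ'$ does not depend on the cut.

\begin{lemma}\label{lem:cluster}
If a random partition $\pi$ satisfies \eqref{eq:geo}, then $f_S(\bQ)\leq f_S(t\,\E\,\bQ^\pi)$ for every input covariance matrix $\bQ$ and every cut $S$.
\end{lemma}

\subsubsection*{Networks with a single bottleneck}
In our examples one cut is much weaker than the others, so that the capacity can be determined in the limit. For a matrix $\bH$ whose columns are assigned to layers, define
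\begin{align*}
R(\bH,P)=\max_{\bK\succeq0,\ K_{uu}\leq P}\frac12\log\det(\bI+\bH\bK\bH^T).
\end{align*}
Let $R_F(\bH,P)$ be the same maximum over the matrices $\bK$ that obey $F$. The next lemma is proved in Appendix~\ref{ap:strong} by a routine time-division argument.

\begin{lemma}\label{lem:strong}
Let $S$ be a cut, $U\subseteq S$ and $W\subseteq S^c$. Suppose that $s$ reaches every node of $U$ by a directed path inside $S$, and that every node of $W$ reaches $d$ by a directed path inside $S^c$. Let the gains from $U$ to $W$ be given by $\bH$. Give gain $\gamma$ to each link with both ends on the same side of the cut, and gain zero to all remaining links. Then, for every $F$ and $P$,
\begin{align*}
\Cb_F(P)\leq R_F(\bH,P)\quad\text{for all }\gamma,\qquad\qquad\lim_{\gamma\to\infty}C(P)=R(\bH,P).
\end{align*}
\end{lemma}

\subsubsection*{No correlation between layers}
Let $k\geq1$ be the largest number of layers heard by one node. The partition into layers satisfies \eqref{eq:geo} with $t=k$. Hence Lemma~\ref{lem:cluster} gives $\Cb(P)\leq\Cb_0(kP)$.

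For the other direction, suppose that the graph is acyclic and that every node lies on a directed path from $s$ to $d$. Let $v$ hear nodes $u_1,\ldots,u_k$ in distinct layers. Then $v\neq s$. Let $S$ be the set of nodes other than $v$ from which $v$ can be reached. Every path from $s$ to $u_i$ lies in $S$. By acyclicity, every path from $v$ to $d$ lies in $S^c$. So Lemma~\ref{lem:strong} applies with $U=\{u_1,\ldots,u_k\}$, $W=\{v\}$ and $\bH=\epsilon(1,\ldots,1)$. Here
\begin{align*}
\frac{R(\bH,1)}{R_0(\bH,1)}=\frac{\log(1+k^2\epsilon^2)}{\log(1+k\epsilon^2)}\longrightarrow k\qquad\text{as }\epsilon\to0.
\end{align*}
Choosing $\epsilon$ small and then $\gamma$ large, and using \eqref{eq:scale}, we obtain the following theorem.

\begin{theorem}\label{thm:k}
Fix a graph and its layers, and let $k\geq1$ be the largest number of layers heard by one node.
\begin{enumerate}
\item[(a)] For all gains and all $P$, we have $\Cb(P)\leq\Cb_0(kP)\leq k\,\Cb_0(P)$.
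\item[(b)] Suppose that the graph is acyclic and that every node lies on a directed path from $s$ to $d$. Then for every $t\in[1,k)$ there are nonnegative gains with $C(1)>t\,\Cb_0(1)\geq\Cb_0(t)$.
\end{enumerate}
In particular, for a graph as in (b), $\Cb=\Cb_0$ holds for all gains if and only if $k=1$.
\end{theorem}

\begin{remark}
The case $k=1$ is elementary. It extends the conclusion of Theorem~\ref{thm:TA} to the cut-set bound itself, for any number of layers and arbitrary gains. The conclusion fails once a layer can be skipped, even with symmetric gains. To see this, take the 2-layer $N$-relay network and add links from the first layer to $d$. Give gain $\epsilon$ to all $2N$ links into $d$, and gain $\gamma$ to the others. Then $R(\bH,1)=\frac12\log(1+4N^2\epsilon^2)$ and $R_0(\bH,1)=\frac12\log(1+2N^2\epsilon^2)$, so the full factor $2$ is needed.
\end{remark}

\begin{remark}
If each node is its own layer, then $k$ is the maximum in-degree, and $\Cb_0(P)$ is the minimum cut value for independent inputs of power $P$. Let $r$ be the rank of the gain matrix of a minimizing cut. Multiplying the power by $k$ raises the value of that cut by at most $\frac r2\log k$. Hence $\Cb(P)\leq\Cb_0(P)+\frac r2\log k$. This improves the term $\frac r2\log(1+M/r)$ of \cite{KolOzg15} whenever $k<1+M/r$.
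\end{remark}

\begin{remark}\label{rem:cycle}
Acyclicity cannot simply be dropped from (b). Consider the path $s\to1\to2\to d$ with an extra link $2\to1$, and let each node be its own layer, so that $k=2$. The cuts $\{s\}$, $\{s,1\}$ and $\{s,1,2\}$ bound $\Cb$ by the smallest capacity of a forward link. Every cut is crossed by a forward link, so independent inputs attain this value.
\end{remark}

\subsubsection*{Correlation of bounded range}
Fix integers $w,\ell\geq0$. Write
\begin{align}
m=\ell+1,\qquad w=am+b\ \text{ with }0\leq b<m,\qquad\tau(w,\ell)=(a+1)^{1-b/m}(a+2)^{b/m},\label{eq:tau}
\end{align}
where $a$ and $b$ are integers. We abbreviate $\tau(w,\ell)$ to $\tau$.

Choose $\sigma$ uniformly from $\{0,\ldots,m-1\}$, and let $\pi$ classify the nodes $u$ by the value of $\lfloor(\lambda(u)+\sigma)/m\rfloor$. Nodes in one class are at most $\ell$ layers apart, so $\E\,\bQ^\pi$ obeys the pattern of range $\ell$. A set of $w+1$ consecutive layers meets $a+2$ blocks of layers with probability $b/m$, and $a+1$ blocks otherwise. Thus \eqref{eq:geo} holds with $t=\tau$ in every network of span $w$, and Lemma~\ref{lem:cluster} gives
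\begin{align}
\Cb(P)\leq\Cb_\ell(\tau P).\label{eq:rangeupper}
\end{align}

To show that $\tau$ cannot be reduced, we work at high SNR. Consider $p$ columns with fixed layers. For an $n\times p$ matrix $\bH$ of rank $n$, define
\begin{align*}
\Phi(\bH)=\frac{\max\{\det(\bH\bK\bH^T):\bK\succeq0,\ K_{uu}\leq1\}}{\max\{\det(\bH\bK\bH^T):\bK\succeq0,\ K_{uu}\leq1,\ \bK\text{ obeys the pattern of range }\ell\}}.
\end{align*}
The denominator is at least $\det(\bH\bH^T)>0$. Both maxima are over fixed compact sets, so $\Phi$ is continuous. Multiplying $\bH$ on the left by an invertible matrix does not change $\Phi$. Hence $\Phi$ is a continuous function of the row space of $\bH$. Here subspaces converge when their orthogonal projections do, or equivalently when they have bases converging to a basis of the limit.

As $\eta\to\infty$, the quantity $\eta^{-2n}\det(\bI+\eta^2P\,\bH\bK\bH^T)$ converges to $P^n\det(\bH\bK\bH^T)$, uniformly on these compact sets. Therefore
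\begin{align}
\lim_{\eta\to\infty}\bigl(R(\eta\bH,1)-R_\ell(\eta\bH,t)\bigr)=\frac12\log\frac{\Phi(\bH)}{t^n}.\label{eq:highsnr}
\end{align}

Say that a vector \emph{lives on} an integer interval $[\alpha,\beta]$ if it vanishes on all columns whose layers are outside that interval. We need a matrix with large $\Phi$ in which every row lives on $w+1$ consecutive layers. The next lemma allows us to start from longer rows, provided that they are balanced by shorter ones. It is proved in Appendix~\ref{ap:short}.

\begin{lemma}\label{lem:short}
Let $\br_1,\ldots,\br_n$ be linearly independent, and let $\br_i$ live on $[\alpha_i,\beta_i]$. Suppose that
\begin{align}
|\{i:\beta_i\leq x+w\}|\geq|\{i:\alpha_i\leq x\}|\qquad\text{for every integer }x.\label{eq:count}
\end{align}
Then the subspace spanned by the $\br_i$ is a limit of $n$-dimensional subspaces, each having a basis in which every vector lives on $w+1$ consecutive layers.
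\end{lemma}

Fix an integer $J>(a+1)m$. We construct a matrix $\mathbf{G}$ of zeros and ones with $n=mJ$ rows. For each $g\in\{1,\ldots,J\}$, take
\begin{itemize}
\item $m-b$ short rows, each with a single one in each of the layers $g,g+m,\ldots,g+am$;
\item $b$ long rows, each with a single one in each of the layers $g,g+m,\ldots,g+(a+1)m$.
\end{itemize}
Each of these ones is placed in a column of its own, and the columns in layers above $J$ are deleted. The rows are nonzero and have disjoint supports, so $\mathbf{G}$ has rank $n$.

Let $c_i$ be the number of ones in row $i$. The matrix $\bK=\mathbf{G}^T\mathbf{G}$ has unit diagonal and gives $\det(\mathbf{G}\bK\mathbf{G}^T)=\prod_ic_i^2$. On the other hand, the ones in a row are at least $m>\ell$ layers apart. So if $\bK$ is admissible in the denominator of $\Phi$, the $i$th diagonal entry of $\mathbf{G}\bK\mathbf{G}^T$ is at most $c_i$. Hadamard's inequality then bounds the determinant by $\prod_ic_i$. No row with $g\leq J-(a+1)m$ loses a column, so
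\begin{align}
\Phi(\mathbf{G})\geq\prod_ic_i\geq\bigl((a+1)^{m-b}(a+2)^b\bigr)^{J-(a+1)m}=\tau^{\,n-(a+1)m^2}.\label{eq:phiG}
\end{align}

We now check \eqref{eq:count}. Take $\alpha_i=g$. Take $\beta_i=\min\{g+am,J\}$ for a short row, and $\beta_i=\min\{g+(a+1)m,J\}$ for a long row. The condition is immediate if $x\leq0$ or $x+w\geq J$. In the remaining case its right side is $mx$. Its left side counts the short rows with $g\leq x+b$ and the long rows with $g\leq x+b-m$. Since $x+b\leq x+w<J$, their number is at least
\begin{align*}
(m-b)(x+b)+b(x+b-m)=mx.
\end{align*}

Let $t\in[1,\tau)$. By \eqref{eq:phiG}, we have $\Phi(\mathbf{G})>t^n$ when $J$ is large. By Lemma~\ref{lem:short} and continuity, the same strict inequality holds for some matrix of rank $n$ whose rows each live on $w+1$ consecutive layers. By \eqref{eq:highsnr}, a sufficiently large multiple $\bH$ of that matrix satisfies
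\begin{align}
R(\bH,1)>R_\ell(\bH,t).\label{eq:strict}
\end{align}

We turn $\bH$ into a network as follows.
\begin{enumerate}
\item For each column, place a transmitter in the layer of that column. Each of the layers $1,\ldots,J$ then contains a transmitter. Let each transmitter hear one transmitter of the preceding layer, or $s$ if it is in layer $1$.
\item For each row, create a receiver that hears the transmitters in the support of that row. Place it one layer after the last layer of this support.
\item Add a directed path of new nodes, one per layer. It starts one layer after the earliest receiver and ends at $d$ in layer $J+2$. Link each receiver to the node of this path in the following layer.
\end{enumerate}
Every link advances by at least $1$ and at most $w+1$ layers, so the network is acyclic and has span $w$. Apply Lemma~\ref{lem:strong} with the transmitters as $U$, the receivers as $W$, and $S=U\cup\{s\}$. By \eqref{eq:strict}, we get $C(1)>\Cb_\ell(t)$ for large $\gamma$. With \eqref{eq:rangeupper}, this proves the following theorem.

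\begin{theorem}\label{thm:range}
Let $w,\ell\geq0$ be integers, and let $\tau=\tau(w,\ell)$ be given by \eqref{eq:tau}.
\begin{enumerate}
\item[(a)] Every network of span $w$ satisfies $\Cb(P)\leq\Cb_\ell(\tau P)$ for all $P$.
\item[(b)] For every $t\in[1,\tau)$, there is a network of span $w$ with $C(1)>\Cb_\ell(t)$. It can be chosen so that every link advances by at least $1$ and at most $w+1$ layers.
\end{enumerate}
\end{theorem}

\begin{remark}
The networks in (b) depend on $t$ and may have gains of both signs. For $w=1$, where $\tau=2^{1/m}$, there is a simpler bottleneck with positive gains. Take one transmitter in each of the layers $1,\ldots,m+1$, and let
\begin{align*}
Y_g=\eta\,(\xi_gX_g+\xi_{g+1}X_{g+1})+Z_g,\qquad g=1,\ldots,m,
\end{align*}
with $\xi_1=\xi_{m+1}=\epsilon$ and all other $\xi_g=1$. As $\epsilon\to0$, the row space tends to the subspace spanned by the unit vectors $\mathbf{e}_2,\ldots,\mathbf{e}_m$ and by $\mathbf{e}_1+(-1)^{m-1}\mathbf{e}_{m+1}$. The argument for \eqref{eq:phiG} gives $\Phi\geq2$ at this limit. The alternating sum of the outputs depends only on the inputs $X_1$ and $X_{m+1}$. So for $m\geq2$ these two inputs benefit from correlation, although no receiver hears both.
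\end{remark}

Theorem~\ref{thm:range} also applies to networks that come with no layers. Suppose that the underlying undirected graph is connected, and let $\lambda(u)$ be the distance from $s$ to $u$ in that graph. We call this the \emph{hop-distance layering}. A node $v$ hears only the layers $\lambda(v)-1$, $\lambda(v)$ and $\lambda(v)+1$, so the network has span $2$.

The examples for $w=2$ can be arranged to have this layering. In step 2, place each receiver one layer after the \emph{first} layer of its support, and then carry out step 3 as before. Now every link joins layers that differ by at most one, and every node other than $s$ hears a node of the preceding layer. Hence the layers are the hop distances. The layers of the transmitters are unchanged, so \eqref{eq:strict} still holds. Evaluating $\tau(2,\ell)$ gives the following.

\begin{corollary}\label{cor:hop}
For every connected network with the hop-distance layering,
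\begin{align*}
\Cb(P)\leq\Cb_0(3P)\qquad\text{and}\qquad\Cb(P)\leq\Cb_\ell\bigl(4^{1/(\ell+1)}P\bigr)\quad\text{for }\ell\geq1.
\end{align*}
Over this class of networks, none of these factors can be reduced, even if $\Cb(P)$ is replaced by $C(P)$.
\end{corollary}

Thus joint optimization across hop-distance layers is worth at most $10\log_{10}3\approx4.77$~dB, whatever the size of the network.

\subsubsection*{An arbitrary pattern}
We use two expressions for the Lov\'asz number $\vartheta=\vartheta(F)$, namely its definition and Theorem 4 in \cite{Lov79}:
\begin{align}
\vartheta&=\min\ \max_i\ (\mathbf{c}^T\mathbf{u}_i)^{-2},\label{eq:thetamin}\\
\vartheta&=\max\bigl\{\mathbf{1}^T\mathbf{B}\mathbf{1}:\mathbf{B}\succeq0,\ \tr\mathbf{B}=1,\ B_{ij}=0\text{ for every edge }ij\text{ of }F\bigr\}.\label{eq:thetamax}
\end{align}
The minimum is over unit vectors $\mathbf{c},\mathbf{u}_0,\ldots,\mathbf{u}_L$ such that $\mathbf{u}_i^T\mathbf{u}_j=0$ for all distinct nonadjacent $i,j$.

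Take optimal vectors in \eqref{eq:thetamin} and put $\mathbf{g}_i=\mathbf{u}_i/(\mathbf{c}^T\mathbf{u}_i)$. Then $\|\mathbf{g}_i\|^2\leq\vartheta$ and $\mathbf{g}_i^T\mathbf{g}_j-1=(\mathbf{g}_i-\mathbf{c})^T(\mathbf{g}_j-\mathbf{c})$. Given $\bQ$ with diagonal at most $P$, define
\begin{align*}
Q'_{uu'}=\mathbf{g}_{\lambda(u)}^T\mathbf{g}_{\lambda(u')}\,Q_{uu'},\qquad u,u'\neq d.
\end{align*}
The difference $\bQ'-\bQ$ is the entrywise product of $\bQ$ and a Gram matrix, so $\bQ'\succeq\bQ$ by the Schur product theorem. Moreover, $\bQ'$ obeys $F$ and has diagonal at most $\vartheta P$. Since each $f_S$ is nondecreasing, $\Cb(P)\leq\Cb_F(\vartheta P)$.

For the other direction, take an optimal $\mathbf{B}$ in \eqref{eq:thetamax} and put $\mathbf{h}=\mathbf{B}\mathbf{1}$. The Cauchy--Schwarz inequality gives $\mathbf{h}\mathbf{h}^T\preceq\vartheta\mathbf{B}$. Suppose that $\bK\succeq0$ obeys $F$ and has diagonal at most $1$. Then $B_{ij}K_{ij}=0$ for $i\neq j$, and so
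\begin{align*}
\mathbf{h}^T\bK\mathbf{h}\leq\vartheta\tr(\mathbf{B}\bK)\leq\vartheta.
\end{align*}
The unrestricted choice $\bK=\mathbf{1}\mathbf{1}^T$ gives $\mathbf{h}^T\bK\mathbf{h}=\vartheta^2$. Take a directed path starting at $s$ with one node in each of the layers $0,\ldots,L$, and link each of these nodes to $d$. Lemma~\ref{lem:strong} applies with $U=S=V\setminus\{d\}$, $W=\{d\}$ and $\bH=\epsilon\mathbf{h}^T$. We have
\begin{align*}
\frac{R(\bH,1)}{R_F(\bH,1)}\geq\frac{\log(1+\vartheta^2\epsilon^2)}{\log(1+\vartheta\epsilon^2)}\longrightarrow\vartheta\qquad\text{as }\epsilon\to0.
\end{align*}
With \eqref{eq:scale}, this proves our last theorem.

\begin{theorem}\label{thm:theta}
Let $F$ be a pattern on the layers $0,\ldots,L$.
\begin{enumerate}
\item[(a)] Every network with these layers satisfies $\Cb(P)\leq\Cb_F(\vartheta(F)P)\leq\vartheta(F)\,\Cb_F(P)$ for all $P$.
\item[(b)] For every $t\in[1,\vartheta(F))$, there is an acyclic network, with one transmitting node per layer, such that $C(1)>t\,\Cb_F(1)\geq\Cb_F(t)$.
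\end{enumerate}
\end{theorem}

For example, if there are five layers and $F$ is a pentagon, the exact factor is $\sqrt5$.

\section{Conclusion and future directions}
We determined the worst-case gain from joint optimization across layers in three settings. For acyclic graphs whose nodes all lie on source--destination paths, the observation of \cite{ThaAbb16} holds for all gains exactly when each node hears a single layer. Once links may skip a layer, no fixed range of correlation is sufficient for all networks. The examples exceed the restricted expressions by achievable rates, so the factors are needed for these expressions to be converse bounds at all.

We have not settled the following questions. (1) For a fixed graph with cycles, the factor $k$ is sufficient, but by Remark~\ref{rem:cycle} it need not be the smallest. (2) Theorem~\ref{thm:range} and \eqref{eq:scale} give $\Cb(P)\leq\tau\,\Cb_\ell(P)$, but we have proved $\tau$ optimal only as a factor in power. (3) A formula for a fixed graph together with a fixed pattern would unify our three theorems.

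\appendices

\section{The determinant inequality}\label{ap:det}
We prove Lemma~\ref{lem:det}. Let $\pi$ have $q$ classes. Let $\bH_j$ be $\bH$ with all columns outside class $j$ set to zero, and put $\mathbf{M}_j=\bH_j\bK^{1/2}$. Then
\begin{align*}
\mathbf{A}\triangleq\bH\bK\bH^T=\Bigl(\sum_j\mathbf{M}_j\Bigr)\Bigl(\sum_j\mathbf{M}_j\Bigr)^T,\qquad
\mathbf{D}\triangleq\bH\bK^\pi\bH^T=\sum_j\mathbf{M}_j\mathbf{M}_j^T.
\end{align*}
If $\mathbf{D}$ is singular, some nonzero vector is annihilated by every $\mathbf{M}_j^T$. Then $\mathbf{A}$ is singular too, and the lemma holds. So assume that $\mathbf{D}$ is positive definite.

We first bound a trace. Let $\boldsymbol{\Pi}_j$ be the orthogonal projection onto the row space of $\mathbf{M}_j$, so that $\mathbf{M}_j=\mathbf{M}_j\boldsymbol{\Pi}_j$. Then
\begin{align*}
\mathbf{D}^{-1/2}\sum_j\mathbf{M}_j=\Bigl[\mathbf{D}^{-1/2}\begin{pmatrix}\mathbf{M}_1&\cdots&\mathbf{M}_q\end{pmatrix}\Bigr]\begin{pmatrix}\boldsymbol{\Pi}_1\\ \vdots\\ \boldsymbol{\Pi}_q\end{pmatrix}.
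\end{align*}
The matrix in square brackets has orthonormal rows, and hence operator norm $1$. Taking squared Frobenius norms gives
\begin{align}
\tr(\mathbf{D}^{-1}\mathbf{A})\leq\sum_j\|\boldsymbol{\Pi}_j\|_{\mathrm{F}}^2=\sum_j\rank\mathbf{M}_j\leq\sum_{v=1}^nk_v.\label{eq:trace}
\end{align}
The last step holds because $\rank\mathbf{M}_j$ is at most the number of nonzero rows of $\bH_j$.

To pass from the sum of the $k_v$ to their product, order the rows so that $k_1\leq\cdots\leq k_n$. Write $\mathbf{D}=\mathbf{L}\mathbf{L}^T$ with $\mathbf{L}$ lower triangular. Let $x_1,\ldots,x_n\geq0$ be the diagonal entries of $\mathbf{L}^{-1}\mathbf{A}\mathbf{L}^{-T}$, and let a subscript $[i]$ denote the leading $i\times i$ block. By triangularity,
\begin{align*}
(\mathbf{L}^{-1}\mathbf{A}\mathbf{L}^{-T})_{[i]}=\mathbf{L}_{[i]}^{-1}\mathbf{A}_{[i]}\mathbf{L}_{[i]}^{-T},\qquad\mathbf{D}_{[i]}=\mathbf{L}_{[i]}\mathbf{L}_{[i]}^T.
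\end{align*}
Thus $x_1+\cdots+x_i=\tr(\mathbf{D}_{[i]}^{-1}\mathbf{A}_{[i]})$. Applying \eqref{eq:trace} to the first $i$ rows of $\bH$ shows that
\begin{align*}
\delta_i\triangleq\sum_{v\leq i}(x_v-k_v)\leq0,\qquad i=1,\ldots,n.
\end{align*}
Summation by parts now gives
\begin{align*}
\sum_{v=1}^n\frac{x_v}{k_v}-n=\frac{\delta_n}{k_n}+\sum_{i=1}^{n-1}\delta_i\Bigl(\frac1{k_i}-\frac1{k_{i+1}}\Bigr)\leq0.
\end{align*}
By the inequality of arithmetic and geometric means, $\prod_vx_v\leq\prod_vk_v$. Finally, Hadamard's inequality yields
\begin{align*}
\frac{\det\mathbf{A}}{\det\mathbf{D}}=\det(\mathbf{L}^{-1}\mathbf{A}\mathbf{L}^{-T})\leq\prod_vx_v\leq\prod_vk_v.
\end{align*}

\section{Capacity of a network with a single bottleneck}\label{ap:strong}
We prove Lemma~\ref{lem:strong}. The only nonzero gains from $S$ to $S^c$ are those of $\bH$. Since $\bQ_{S\cdot S^c}\preceq\bQ_{S,S}$,
\begin{align*}
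f_S(\bQ)\leq\frac12\log\det(\bI+\bH\bQ_{U,U}\bH^T).
\end{align*}
If $\bQ$ obeys $F$, so does $\bQ_{U,U}$. This gives $\Cb_F(P)\leq R_F(\bH,P)$, and also $C(P)\leq\Cb(P)\leq R(\bH,P)$.

For achievability, fix $\delta>0$. The quantity $R(\bH,P)$ is the capacity of the point-to-point channel $\mathbf{Y}=\bH\mathbf{X}+\mathbf{Z}$ with power $P$ at each input. Mutual information is the limit of its values under increasingly fine finite quantizations. So there is a finite scalar quantizer such that rate $R(\bH,P)-\delta$ remains achievable when each output is quantized. Take a code of length $n$ for the quantized channel, and operate the network in three phases.
\begin{enumerate}
\item During $\lceil\delta n\rceil$ channel uses, the message is decoded and forwarded from $s$ to every node of $U$ along paths inside $S$. One link is used at a time, and all other nodes are silent.
\item During $n$ channel uses, the nodes of $U$ send their components of the codeword, and all other nodes are silent. The nodes of $W$ quantize their observations.
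\item During $\lceil\delta n\rceil$ channel uses, the quantization indices are decoded and forwarded to $d$ along paths inside $S^c$, again one link at a time.
\end{enumerate}
The first and third phases consist of a fixed number of point-to-point transmissions. Each carries $O(n)$ bits, with a constant that does not depend on $\gamma$. Each uses a link of capacity $\frac12\log(1+\gamma^2P)$. So for every sufficiently large $\gamma$, all of them succeed with probability tending to one as $n\to\infty$. The destination then applies the decoder of the quantized channel.

Every phase meets the power constraint. Hence $C(P)\geq(R(\bH,P)-\delta)/(1+2\delta)$ for all large $\gamma$. Since $\delta$ is arbitrary, the lemma follows.

\section{Approximating a subspace by one with a short basis}\label{ap:short}
We prove Lemma~\ref{lem:short} by induction on the nonnegative integer $\sum_i(\beta_i-\alpha_i)^2$. Call a pair $(i,j)$ \emph{nested} if $\alpha_i<\alpha_j\leq\beta_j<\beta_i$.

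Suppose first that there is no nested pair. This includes the base case. Sort the vectors by $\alpha_i$, breaking ties by $\beta_i$. Then the $\beta_i$ are also nondecreasing. Condition \eqref{eq:count} with $x=\alpha_i$ shows that at least $i$ right endpoints are at most $\alpha_i+w$. Hence $\beta_i\leq\alpha_i+w$ for every $i$, and the given basis already has the required form.

Now suppose that $(i,j)$ is nested. Write $\br_i=\mathbf{y}+\mathbf{z}$, where $\mathbf{y}$ is the part of $\br_i$ in the layers up to $\beta_j$ and $\mathbf{z}$ is the rest. For $\epsilon>0$, replace $\br_i$ and $\br_j$ by
\begin{align*}
\br_j+\epsilon\mathbf{y},\quad\text{which lives on }[\alpha_i,\beta_j],\qquad\text{and}\qquad
\br_j-\epsilon\mathbf{z},\quad\text{which lives on }[\alpha_j,\beta_i].
\end{align*}
The difference of these two vectors is $\epsilon\br_i$, so they span the same subspace as $\br_i$ and $\br_j+\epsilon\mathbf{y}$. It follows that the new family is linearly independent for small $\epsilon$, and that the subspace it spans converges to the original one as $\epsilon\to0$.

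The multisets of left and right endpoints are unchanged, so \eqref{eq:count} still holds. The sum of squared lengths has decreased by
\begin{align*}
(\beta_i-\alpha_i)^2+(\beta_j-\alpha_j)^2-(\beta_j-\alpha_i)^2-(\beta_i-\alpha_j)^2=2(\alpha_j-\alpha_i)(\beta_i-\beta_j)>0.
\end{align*}
By induction, for each small $\epsilon$ the new subspace lies in the closure of the set of subspaces having a basis of the required form. The original subspace is a limit of these, so it lies in the same closed set.

\end{document}
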